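# A SHORT PROOF OF THE BEARDWOOD–HALTON–HAMMERSLEY THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $n$ points be drawn independently from a probability law of bounded support in $k$-dimensional Euclidean space, $k\geqslant 2$. Beardwood, Halton and Hammersley showed that the length of the shortest closed path through them, divided by $n^{(k-1)/k}$, tends with probability one to $\beta\int p^{(k-1)/k}$. Here $p$ is the density of the absolutely continuous part of the law, and $\beta>0$ depends only on $k$. We give a short proof which treats all such laws together, by comparing the length with an average of the lengths seen through a small sliding window. It needs no subadditive limit argument, no boundary functional, no approximation by step densities, and no separate argument for the singular part.

The travelling-salesman problem asks for a shortest closed path, or *tour*, through a finite set of points. Moving one point may rearrange the whole tour, and so its length is not in any evident way a sum of local contributions. For random points it nevertheless obeys a strong law of large numbers, found by Beardwood, Halton and Hammersley [2]. This paper derives that law from one deterministic inequality, which says that the length is always close to such a sum.

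Fix $k\geqslant2$ and put $q=(k-1)/k$. Write $v$ for Lebesgue measure on $\mathbb R^k$, and $l(\mathbf P^n)$ for the length of a tour through $P_1,\dots,P_n$.

THEOREM. *There is a constant $\beta$, depending only on $k$ and satisfying $0<\beta<\infty$, with the following property. Let $\mu$ be any probability law of bounded support in $\mathbb R^k$, let $p$ be the density of its absolutely continuous part, and let $P_1,P_2,\dots$ be independent with law $\mu$. Then with probability one*

$$\lim_{n\to\infty}n^{-q}\,l(\mathbf P^n)=\beta\int p^q\,dv. \tag{1}$$

The law may have discrete and singular components, the density may be unbounded, and nothing is assumed about the shape of the support. For the uniform law on a bounded Lebesgue set $\mathfrak E$ of positive measure, (1) becomes

$$\lim_{n\to\infty}n^{-q}\,l(\mathbf P^n)=\beta\,[v(\mathfrak E)]^{1/k}. \tag{2}$$

These are the main results of [2] (Lemmas 7–9 there), where $\beta$ is written $\beta_kk^{1/2}$. The worst-case bounds, numerical estimates and network variants in that paper are separate matters and are not considered here.

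The proof also shows that, under the hypotheses of the theorem, to each $\epsilon>0$ there corresponds $a=a(\epsilon,\mu)>0$ such that

$$\operatorname{prob}\Big\{\Big|n^{-q}\,l(\mathbf P^n)-\beta\int p^q\,dv\Big|>\epsilon\Big\}\leqslant 2e^{-an} \tag{3}$$

for all large $n$. This refinement is not new, since it also follows from (1) and the concentration inequality of Rhee [9].

The argument of [2] has been much shortened by Steele [11], Rhee [9], and Redmond and Yukich [8]. The simplest complete proofs known to us are those in [8] and in the books [12] and [13]. They differ in detail, but each has five tasks to perform:

(i) to show by subadditivity that the normalized mean converges for uniform points in a cube;

(ii) to control the fluctuations of $l$, by a refined martingale estimate or by isoperimetry (the plain bounded-differences inequality is too weak in the plane);

(iii) to prove an approximate reverse of subadditivity, by repairing the tour along the faces of subcubes or by introducing a boundary functional and showing that it is close to $l$;

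(iv) to pass from the uniform law to step densities, and from these to general densities;

(v) to show that the singular part contributes nothing.

In the present proof, (iii) is done by the same pigeonhole argument that gives the crude bound $l=O(n^q)$, and it is done for cubes of side comparable with $n^{-1/k}$. At that scale the plain bounded-differences inequality does suffice for (ii). The mean can then be computed directly for every law, and this one computation replaces (iv) and (v). Task (i) reduces to Cauchy's criterion. The price is an appeal to Lebesgue's differentiation theorem, in place of approximation by step functions.

The individual devices are borrowed. The closest-pair argument in Lemma 1 is classical for points (see [12]). Applied to paths, it gives a form of the patching lemma, other forms of which occur in [2], [5] and [1]. The comparison of a tour with tours in many small cells underlies the algorithms of Karp [5] and of Halton and Terada [4]. Shifting the grid at random, so that the expected number of crossings is bounded in terms of the length of the tour, is taken from Arora [1]. Similar averaging over positions of a tiling is used in statistical mechanics [3].

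The closest precedent for Lemma 3 is the work of Penrose and Yukich [7]. They use Poisson approximation at Lebesgue points to obtain laws of large numbers for locally determined functionals of samples having a density, and they remark that concentration inequalities can often make such laws almost sure. Our contribution is the combination of these devices, through inequality (6) below, into a proof of the whole theorem. We have not found this route in the literature.

We now fix the notation. A configuration $A$ is a finite list of points, with repetitions allowed, and $A\cap\mathfrak B$ is the list of those lying in $\mathfrak B$. Its tour-length $l(A)$ is the minimum, over cyclic orderings of $A$, of the sum of the distances between consecutive points. It is zero if $A$ has fewer than two points. By the triangle inequality, every closed path through $A$ has length at least $l(A)$. Since $l$ is a continuous function of the points, all the functions integrated below are Borel measurable. Expectation is denoted by $\mathscr E$, and we put

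$$\mathfrak C=[0,1)^k,\qquad c=4\sqrt k .$$

A *window* is a cube $x+h\mathfrak C$, and the *window average* of $A$ is

$$W_h(A)=h^{-k}\int_{\mathbb R^k}l\big(A\cap(x+h\mathfrak C)\big)\,dx. \tag{4}$$

For $s\geqslant0$, let

$$\phi(s)=e^{-s}\sum_{j=2}^\infty\frac{s^j}{j!}\int_{\mathfrak C^j}l\,dv^j, \tag{5}$$

where $v^j$ is the $j$-fold product measure. This is the mean tour-length through a Poisson number, of mean $s$, of independent uniform points in $\mathfrak C$.

Besides elementary integration and probability, we use three textbook results, none of which concerns tours.

*Lebesgue's differentiation theorem* ([10], Theorems 7.7 and 7.13). If $\mu=pv+\sigma$ is a finite Borel measure on $\mathbb R^k$, with $\sigma$ singular, then for $v$-almost every $x$

$$h^{-k}\Big\{\int_{x+h\mathfrak C}|p-p(x)|\,dv+\sigma(x+h\mathfrak C)\Big\}\to0\quad\text{as } h\to0 .$$

*Vitali's convergence theorem.* If $g_n\to g$ almost everywhere on a set of finite measure, and $\sup_n\int|g_n|^r<\infty$ for some $r>1$, then $\int g_n\to\int g$.

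*The bounded-differences inequality* [6]. If $F$ is a measurable function of $n$ independent random variables, and changing any one argument changes $F$ by at most $d$, then $\operatorname{prob}\{|F-\mathscr EF|\geqslant y\}\leqslant2\exp\{-2y^2/(nd^2)\}$ for $y>0$.

In outline the proof runs as follows. Take $n$ points in $\mathfrak C$ and windows of volume $h^k=t/n$, where $1\leqslant t\leqslant n$. Lemma 1 says that a small number of paths can be joined cheaply. If $t$ is large, a randomly placed grid of windows cuts on average only a small fraction of the edges of the tour. Rejoining the pieces within each window leads to Lemma 2:

$$n^{-q}\,|l(A)-W_h(A)|\leqslant Kt^{-q/k}, \tag{6}$$

where $K$ depends only on $k$.

Now hold $t$ fixed and let $n\to\infty$. For almost every $x$, the points in the window at $x$ resemble a Poisson number, of mean $tp(x)$, of uniform points. This determines the mean of $W_h$ (Lemma 3). A single point affects $W_h$ by only $O(h)$, so $W_h$ stays close to its mean (Lemma 4). Finally we let $t\to\infty$, which yields first the constant $\beta$ (Lemma 5) and then the theorem (Lemma 6).

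## APPENDIX

The complete proof follows.

LEMMA 1. *Any $m\geqslant1$ polygonal paths lying in a cube of side $h$ can be joined into one closed path by adding segments of total length at most $chm^q$. Single points and closed paths are allowed as paths. In particular, $l(A)\leqslant chm^q$ for any configuration $A$ of $m$ points in the cube.*

Suppose that there are $j\geqslant2$ paths, each with a chosen starting point and direction. Let $r\geqslant1$ be the largest integer with $r^k<j$, so that $j\leqslant(r+1)^k\leqslant(2r)^k$. Divide the cube into $r^k$ equal subcubes. Two of the paths start in the same subcube, and their starting points are at distance at most $\sqrt k\,h/r\leqslant2\sqrt k\,hj^{-1/k}$.

Traverse one of these paths backwards, step to the start of the other, and traverse that forwards. There are now $j-1$ paths in the cube. Repeat until one path remains, and close it by a segment of length at most $\sqrt k\,h$. Since $q\geqslant\frac12$, the length added is at most

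$$2\sqrt k\,h\sum_{j=1}^m j^{-1/k}\leqslant 2\sqrt k\,h\,\frac{m^q}{q}\leqslant chm^q. \tag{1·1}$$

LEMMA 2. *There is a constant $K$, depending only on $k$, such that* (6) *holds whenever $A$ consists of $n$ points in $\mathfrak C$, $1\leqslant t\leqslant n$, and $h=(t/n)^{1/k}$.*

Let $u$ be uniformly distributed over $h\mathfrak C$, and partition $\mathbb R^k$ into the cells $u+hz+h\mathfrak C$, $z\in\mathbb Z^k$. Let $S$ be the sum of $l(A\cap\mathfrak Q)$ over all cells $\mathfrak Q$. In this proof only $u$ is random, and (4) gives $\mathscr ES=W_h(A)$. Since $h\leqslant1$, at most $M=(3/h)^k=3^kn/t$ cells meet $\mathfrak C$.

Applying Lemma 1 in $\mathfrak C$ to the tours of the occupied cells, we have

$$l(A)\leqslant S+cM^q\leqslant S+3^{k-1}c\,n^qt^{-q/k}. \tag{2·1}$$

For the other direction, fix a tour of $A$, not depending on $u$. Delete those of its edges whose ends lie in different cells, and let $N$ be their number. If $N\geqslant1$, there remain exactly $N$ paths, each lying in one cell. Suppose that $N_{\mathfrak Q}$ of them lie in $\mathfrak Q$. Lemma 1 in each occupied cell, followed by Hölder's inequality, gives

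$$S\leqslant l(A)+ch\sum_{\mathfrak Q}N_{\mathfrak Q}^{\,q}\leqslant l(A)+chM^{1/k}N^q=l(A)+3cN^q. \tag{2·2}$$

If $N=0$, then $A$ lies in one cell and $S=l(A)$, so (2·2) still holds.

An edge with coordinate increments $d_1,\dots,d_k$ is deleted with probability at most $\sum_i|d_i|/h$, which is at most $\sqrt k/h$ times its length. Hence, by Lemma 1,

$$\mathscr EN\leqslant\sqrt k\,l(A)/h\leqslant4kn^q/h=4kn\,t^{-1/k}. \tag{2·3}$$

Take expectations in (2·1) and (2·2), and use $\mathscr EN^q\leqslant(\mathscr EN)^q$. This gives (6) with $K=c\max\{3^{k-1},3(4k)^q\}$.

LEMMA 3. *Let $\mu$, $p$ and $P_1,P_2,\dots$ be as in the theorem, with $\mu(\mathfrak C)=1$. Fix $t\geqslant1$ and put $h=(t/n)^{1/k}$. Then*

$$\lim_{n\to\infty}n^{-q}\,\mathscr EW_h(\mathbf P^n)=t^{-q}\int\phi(tp)\,dv. \tag{3·1}$$

Take $n\geqslant t$, and put $g_n(x)=h^{-1}\mathscr E\,l\big(\mathbf P^n\cap(x+h\mathfrak C)\big)$. Since $n^{-q}h^{1-k}=t^{-q}$, Fubini's theorem gives $n^{-q}\mathscr EW_h(\mathbf P^n)=t^{-q}\int g_n\,dv$. We must therefore show that $\int g_n\,dv\to\int\phi(tp)\,dv$.

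For given $x$, define a measure on $\mathfrak C$ by $\nu_n(\mathfrak B)=n\mu(x+h\mathfrak B)$. Its total mass $s_n=s_n(x)$ is the mean number of points in the window. Summing over the possible sets of indices of those points, we get

$$g_n(x)=\sum_{j=2}^n\binom nj n^{-j}\Big(1-\frac{s_n}{n}\Big)^{n-j}\int_{\mathfrak C^j}l\,d\nu_n^{\,j}. \tag{3·2}$$

Let $x$ be a point at which the conclusion of the differentiation theorem holds, and put $s=tp(x)$. Because $n=th^{-k}$, that conclusion says that $\nu_n\to sv$ in total variation on $\mathfrak C$. Hence $s_n\to s$, and $\nu_n^{\,j}\to s^jv^j$ in total variation for each $j$.

As $l\leqslant cj$ on $\mathfrak C^j$, each term of (3·2) tends to the corresponding term of (5). Once $s_n\leqslant s+1$, the terms are bounded by the summable sequence $cj(s+1)^j/j!$. Thus

$$g_n(x)\to\phi(tp(x))\quad\text{for almost every }x. \tag{3·3}$$

For every $x$, Lemma 1 and Jensen's inequality give $g_n(x)\leqslant c\,s_n(x)^q$. By Fubini's theorem again,

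$$\int g_n^{1/q}\,dv\leqslant c^{1/q}\int n\mu(x+h\mathfrak C)\,dx=c^{1/q}nh^k=c^{1/q}t. \tag{3·4}$$

All the $g_n$ vanish outside $[-1,1]^k$, and $1/q>1$. So (3·1) follows from (3·3), (3·4) and Vitali's theorem.

LEMMA 4. *Under the hypotheses of Lemma* 3, *for every $\epsilon>0$,*

$$\operatorname{prob}\big\{|W_h(\mathbf P^n)-\mathscr EW_h(\mathbf P^n)|\geqslant\epsilon n^q\big\}\leqslant2\exp\Big(-\frac{\epsilon^2n}{2kt^{2/k}}\Big). \tag{4·1}$$

Adding a point $y$ to a configuration affects the integrand of (4) only for $x\in y-h\mathfrak C$, a set of measure $h^k$. There it increases the integrand by an amount between $0$ and $2\sqrt k\,h$, since $y$ can be visited by a return trip from any other point in the window. (If there is no other point, the increase is zero.)

So adding a point increases $W_h$ by an amount between $0$ and $2\sqrt k\,h$. Consequently, replacing one point by another changes $W_h$ by at most $d=2\sqrt k\,h$. Since $nd^2=4kt^{2/k}n^{2q-1}$, the bounded-differences inequality gives (4·1).

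LEMMA 5. *The limit $\beta=\lim_{t\to\infty}t^{-q}\phi(t)$ exists, and is finite and positive.*

Let $b_n=n^{-q}\mathscr El(\mathbf P^n)$ for the uniform law on $\mathfrak C$. For this law, Lemmas 2 and 3 give

$$\limsup_{n\to\infty}|b_n-t^{-q}\phi(t)|\leqslant Kt^{-q/k}\qquad(t\geqslant1). \tag{5·1}$$

Hence $|s^{-q}\phi(s)-t^{-q}\phi(t)|\leqslant K(s^{-q/k}+t^{-q/k})$ for $s,t\geqslant1$. By Cauchy's criterion the finite limit $\beta$ exists, and then (5·1) shows that $b_n\to\beta$.

For $n\geqslant2$ put $r=\frac12(2n)^{-1/k}$. The probability that another of the $n$ points lies within distance $r$ of $P_i$ is at most $n(2r)^k=\frac12$. When none does, the edge of the tour leaving $P_i$ has length at least $r$. Thus $\mathscr El(\mathbf P^n)\geqslant\frac12nr$, and $\beta\geqslant2^{-2-1/k}$.

LEMMA 6. *Under the hypotheses of the theorem, and with the constant $\beta$ of Lemma* 5, *the bound* (3) *holds for all large $n$, and* (1) *holds with probability one.*

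Translation changes neither $l$ nor $\int p^q\,dv$, and magnification by a factor $\xi$ multiplies both by $\xi$. We may therefore suppose that $\mu(\mathfrak C)=1$. Write

$$I=\beta\int p^q\,dv,\qquad I_t=t^{-q}\int\phi(tp)\,dv .$$

By Lemma 5 and $\phi(0)=0$, we have $t^{-q}\phi(tp)\to\beta p^q$ pointwise as $t\to\infty$. Lemma 1 and Jensen's inequality give $\phi(s)\leqslant cs^q$, so that $t^{-q}\phi(tp)\leqslant cp^q\leqslant c(1+p)$. Dominated convergence on $\mathfrak C$ now shows that $I_t\to I$.

Given $\epsilon>0$, fix $t\geqslant1$ so large that $|I_t-I|\leqslant\frac14\epsilon$ and $Kt^{-q/k}\leqslant\frac14\epsilon$, and put $h=(t/n)^{1/k}$. For all large $n$, Lemma 3 gives $|n^{-q}\mathscr EW_h(\mathbf P^n)-I_t|\leqslant\frac14\epsilon$, and hence Lemma 2 gives

$$|n^{-q}\,l(\mathbf P^n)-I|\leqslant\tfrac34\epsilon+n^{-q}\,|W_h(\mathbf P^n)-\mathscr EW_h(\mathbf P^n)|. \tag{6·1}$$

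Lemma 4, with $\frac14\epsilon$ in place of $\epsilon$, yields (3) with $a=\epsilon^2/(32kt^{2/k})$. The right-hand side of (3) is summable in $n$. The Borel–Cantelli lemma, applied for $\epsilon=1,\frac12,\frac13,\dots$, therefore gives (1) with probability one. This proves the theorem.
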